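# A Tight Sparsity–Regret Trade-off for Truncated Methods That Forget Zeroed Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-aware truncation scales the $L_1$ penalty of each feature by the sizes of its past updates, in order to keep rare informative features without losing sparsity. We determine how much any such scaling can achieve in the worst case. These methods are *forgetful*: from a zero weight, they respond symmetrically to the two signs of the feature. Suppose that a feature occurs $n$ times with unit magnitude and that, on pure noise, a deterministic forgetful learner gives it weight zero at a fraction $z$ of its occurrences. For every convex margin loss, we prove that the worst-case regret against weights in $[-1,1]$ is at least $n\psi(z)$, where $\psi(z)=z$ for the hinge loss and $\psi(z)=z^2$ for the squared loss. The bound adds over features and holds even if all frequencies are known. When features do not co-occur, it is attained up to $O(\sqrt n)$ per feature for each fixed $z$. Randomization removes the linear cost. For the hinge loss and data fixed in advance, the optimal regret with sparseness $1-\rho\ge1/2$ is $\Theta(\min\{n,\sqrt{n/\rho}\})$.

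**Keywords:** Online Learning, $L_1$-regularization, Sparse Learning, Lower Bounds, Rare Features, Randomized Algorithms.

## 1 Introduction

Many sparse online learners alternate a subgradient step with a truncation step [7, 10]. A uniform truncation removes rare features too readily. Oiwa, Matsushima and Nakagawa [14] therefore proposed the subgradient method with frequency-aware truncation (SGFT), which multiplies the penalty of each feature by an $L_p$ norm of its past updates. They gave an $O(\sqrt T)$ bound on the regularized regret and reported better accuracy at comparable sparsity.

A regret bound does not say how many weights are zero. This leaves open whether a better $p$, or a different frequency statistic, could keep noise features at zero most of the time while still learning the informative ones.

In this paper, we show that no such choice works in the worst case. The key observation is that the statistic of SGFT does not depend on the signs of the updates. We may therefore reverse the sign of a feature between two zeros of its weight without changing any prediction. Suitable reversals turn a noise feature into an informative one, which the learner truncates at exactly the same rounds.

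This argument gives a lower bound for all deterministic learners with the same symmetry, and its leading constant is exact when features do not co-occur. For the hinge loss, each zero produced on a unit-size noise feature costs one unit of regret. Simply skipping examples has the same price. In terms of regularized regret, the best limiting sparseness for a single feature with penalty $\lambda<1$ is exactly $\lambda$, although the batch solution on noise is zero with probability tending to one.

We then show that admitting features at random removes the obstruction for data fixed in advance. The resulting method has square-root regret at any constant sparseness below one. We prove a matching lower bound for the hinge loss and features of fixed magnitude.

The paper is organized as follows. Section 2 gives the setting and related works. Section 3 treats deterministic methods, and section 4 treats randomized ones. Section 5 compares the trade-offs, and section 6 concludes. The proofs are in the Appendix.

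**Table 1.** Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $w^{(j)}$ | $j$-th entry of $\mathbf w$ | $[v]_+$ | $\max\{v,0\}$ |
| $W$ | $[-1,1]^d$ | $\mathrm{soft}(v,\theta)$ | $\mathrm{sign}(v)[\lvert v\rvert-\theta]_+$ |
| $z_j$ | sparseness of feature $j$ | $R^*$ | worst-case regret |

## 2 Sparse Online Learning with Forgetful Truncation

### 2.1 Problem Setting

At round $t=1,\dots,T$, the learner holds $\mathbf w_t\in\mathbf R^d$, with $\mathbf w_1=\mathbf 0$. It receives an example with $\|\mathbf x_t\|_1\le1$ and $y_t=\pm1$, and suffers the loss $\ell_t(\mathbf w_t)=\phi(y_t\langle\mathbf w_t,\mathbf x_t\rangle)$. Here $\phi:\mathbf R\to\mathbf R$ is convex, and $G>0$ bounds its subgradients on $[-1,1]$. We write

$$y_tx_t^{(j)}=a_t^{(j)}\epsilon_t^{(j)},\qquad a_t^{(j)}\ge0,\quad\epsilon_t^{(j)}=\pm1 .$$

The array $a$ is the *design*. Feature $j$ *occurs* at round $t$ if $a_t^{(j)}>0$, and we assume $n_j=\sum_ta_t^{(j)}>0$. A design is *one-hot* if every $\mathbf a_t$ is zero or a standard basis vector.

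A deterministic learner computes $\mathbf w_t$ from the design and the earlier products $y_s\mathbf x_s$. It may know the whole design, and hence all frequencies and value ranges. Its regret is

$$R(\epsilon)=\sum_{t=1}^T\ell_t(\mathbf w_t)-\min_{\mathbf u\in W}\sum_{t=1}^T\ell_t(\mathbf u),\qquad R^*=\max_\epsilon R(\epsilon).$$

By *noise* we mean independent fair signs, and $\mathbb E_0$ denotes expectation under noise. The *sparseness* of feature $j$ is

$$z_j=\frac1{n_j}\,\mathbb E_0\sum_{t=1}^Ta_t^{(j)}\mathbf 1\{w_t^{(j)}=0\}.$$

**Definition 1.** A deterministic learner is *forgetful* if the following holds whenever $w_t^{(j)}=0$. Negating $\epsilon_s^{(j)}$ for all $s\ge t$ negates $w_s^{(j)}$ for all $s\ge t$ and changes no other weight. We call this operation a *reflection* at $(t,j)$.

With $\mathbf g_t$ a subgradient of $\ell_t$ at $\mathbf w_t$, the SGFT update is

$$w_{t+1}^{(j)}=\mathrm{soft}\big(w_t^{(j)}-\eta_tg_t^{(j)},\ \eta_{t+1/2}\lambda h_{t,p}^{(j)}\big),\qquad h_{t,p}^{(j)}=\big\|(\eta_sg_s^{(j)})_{s\le t}\big\|_p. \tag{1}$$

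As usual, the subgradient of $\phi$ is chosen as a function of the margin. By induction on the round, a reflection preserves all margins and all $h_{s,p}$, and it negates $g_s^{(j)}$ and $w_s^{(j)}$. Thus SGFT is forgetful.

The induction still works if the step sizes and thresholds are arbitrary functions of the design and of the magnitudes of all weights and subgradients so far. The class therefore contains SGFT with a capped $h_{t,p}$, SGFT with $p$ tuned online from these magnitudes, FOBOS [7], truncated gradient [10], and the diagonal mirror-descent form of AdaGrad [5].

### 2.2 Related Works

Langford et al. [10] proved a regret upper bound that grows with the truncation strength, and they studied the resulting sparsity experimentally. The cumulative penalty [19] and regularized dual averaging (RDA) [20] keep a signed statistic for a feature whose weight is zero. They are not forgetful in general, and neither is the cumulative variant in [14].

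The closest negative results concern particular algorithms. McMahan [12] gave a one-dimensional example in which composite mirror descent oscillates while follow-the-regularized-leader settles at zero. Lee and Wright [11] and Duchi and Ruan [6] proved identification results for dual averaging and noted that stochastic gradient methods lack this property. Poon et al. [17] gave a Lasso example of this failure for proximal stochastic gradient descent. These examples do not rule out a better truncation rule. To our knowledge, no tight trade-off for the whole class was known. Memory–regret trade-offs for prediction with experts [16] restrict the number of stored bits, which Definition 1 does not do.

Several of our tools are classical. Reversing excursions and Tanaka's formula come from the theory of Brownian motion [18]. We also use the $\psi$-transform of Bartlett et al. [2], Cover's predictor [3], Esseen's Fourier method [8], and online gradient descent [21]. The method of section 4 combines Page's CUSUM statistic [15] with random admission, as in sample-and-hold [9] and Poisson feature inclusion [13]. Banerjee and Veeravalli [1] studied a CUSUM test that skips observations, in an i.i.d. change-point model. Our analysis covers every fixed sequence.

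## 3 Limits of Deterministic Truncated Methods

Consider the hinge loss and a rare feature that occurs alone, with unit magnitude, in $10^4$ rounds. Gradient descent has regret at most $100$ on these rounds, and ignoring the feature has regret at most $10^4$. We will see that every deterministic forgetful learner with sparseness $0.9$ has worst-case regret at least $9000$.

### 3.1 Regret Lower Bound

The first step produces informative data that the learner treats exactly like noise.

**Lemma 1.** *For every deterministic forgetful learner, there is a map $\epsilon\mapsto\tilde\epsilon$, composed of reflections, with two properties. All values $|w_t^{(j)}|$ and $\ell_t(\mathbf w_t)$ are the same on $\epsilon$ and on $\tilde\epsilon$. For every $j$,*

$$\mathbb E_0\sum_ta_t^{(j)}\tilde\epsilon_t^{(j)}\ge n_jz_j. \tag{2}$$

To convert this correlation into regret, define for $|z|\le1$

$$\psi(z)=\phi(0)-\min_{|u|\le1}\Big\{\frac{1+z}2\phi(u)+\frac{1-z}2\phi(-u)\Big\}.$$

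This function is even, convex and $G$-Lipschitz, and $\psi(0)=0$. It is therefore nondecreasing on $[0,1]$. It equals $|z|$ for the hinge loss $\phi(v)=[1-v]_+$, and $z^2$ for the squared loss $\phi(v)=(1-v)^2$.

**Theorem 1.** *For every design, every convex $\phi$, and every deterministic forgetful learner,*

$$R^*\ge\sum_{j=1}^dn_j\,\psi(z_j). \tag{3}$$

### 3.2 Tightness

We call $d=1$, $a_t=1$, $T=n$ the *single-feature problem*, and write $z=z_1$.

**Theorem 2.** *Consider the single-feature problem with $n\ge4$.*

*(a) For the hinge loss and each integer $0\le K\le n$, some deterministic forgetful learner has $K/n\le z\le K/n+1/\sqrt n$ and $R^*=nz$ exactly.*

*(b) For every convex $\phi$ and $\zeta\in(0,1]$, some deterministic forgetful learner has*

$$z\ge\zeta-\frac2n-2n^2e^{-2\zeta(\sqrt n-2)} \tag{4}$$

*and $R^*\le n\psi(\zeta)+3G(\sqrt n+1)$.*

On a one-hot design, the regret is a sum of single-feature regrets. Running one copy per feature therefore attains (3) for every frequency profile, up to $O(G\sum_j\sqrt{n_j})$ for fixed targets.

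The learner in (a) skips the first $K$ examples and then runs Cover's predictor. The learner in (b) is less trivial. It truncates an integer counter only at rounds where parity guarantees that the counter is nonzero, so no part of the penalty is wasted.

### 3.3 Regularized Regret

Next, we consider the regularized regret used in [14], with comparators in $W$. For $r_t(\mathbf w)=\sum_j\lambda_t^{(j)}|w^{(j)}|$, let $R^*_{\ell+r}$ be the worst-case regret with $\ell_t+r_t$ in place of $\ell_t$. The coefficients $\lambda_t^{(j)}\ge0$ may depend on the run, provided that reflections leave them unchanged. This includes $\lambda_t^{(j)}=\lambda h_{t,p}^{(j)}$.

**Theorem 3.** *For the hinge loss, every design, and every deterministic forgetful learner,*

$$R^*_{\ell+r}\ge\sum_{j=1}^d\Big[n_jz_j-\mathbb E_0\sum_t\lambda_t^{(j)}\Big]_+ . \tag{5}$$

*Conversely, take the single-feature problem with $n\ge4$ and $r_t(w)=\lambda|w|$, where $0<\lambda<1$. An update of the form (1), with a fixed schedule in place of $\lambda h_{t,p}$, has $R^*_{\ell+r}\le5\sqrt n+3$ and satisfies (4) with $\zeta=\lambda$.*

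In this single-feature problem, the largest limiting sparseness of deterministic forgetful learners with $o(n)$ regularized regret is therefore exactly $\lambda$.

Inequality (5) explains what frequency awareness does. The total penalty divided by $n_j$ is the correlation below which the regularized optimum in $W$ discards feature $j$. Up to $R^*_{\ell+r}/n_j$, the mean of this ratio on noise also bounds $z_j$ from above. Lowering it protects a rare informative feature, and it lowers the attainable sparseness of a rare noise feature by the same amount.

### 3.4 Asymmetric Methods

Treating the two signs differently does not remove the linear cost. Call a deterministic single-feature learner *resetting* if any two sign sequences that give $w_t=0$ and agree from round $t$ onward give the same weights from round $t$ onward. No symmetry is assumed.

**Theorem 4.** *For the hinge loss, a resetting learner with $\beta=R^*/n\le1$ has $z\le\beta\,(20+6\ln(1/\beta))$.*

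## 4 Truncation with Random Admission

A *randomized forgetful learner* is a probability distribution over deterministic forgetful learners. The data are fixed before the learner is drawn.

Let $N_j$ be the number of occurrences of feature $j$, and let $b_j=\max_ta_t^{(j)}$. The learner has *density at most $\rho$* if the following holds for each $j$. When the signs of feature $j$ are independent and fair, and the other signs are fixed arbitrarily, the expected number of occurrences with $w_t^{(j)}\ne0$ is at most $\rho N_j$. In the single-feature problem, this means $z\ge1-\rho$.

Our method divides the occurrences of each feature into epochs of lengths $m=1,2,4,\dots$, following the standard doubling trick [4]. In an epoch of length $m$, it sets

$$\theta=3/\sqrt{\rho m},\qquad\pi=\rho\theta/8,\qquad H=\theta m .$$

The feature starts the epoch with two counters $c^+=c^-=0$ and a working weight $v^{(j)}=0$. If $\theta>1$, these values and the weight stay zero throughout the epoch. Otherwise, each occurrence is processed as follows.

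1. Use the weight $w^{(j)}=(c^+-c^-)/(Hm)$ before promotion, and $w^{(j)}=v^{(j)}$ after it.
2. Compute the subgradient $\mathbf g_t$ at the working vector $\mathbf v_t$, and set $\gamma=-g_t^{(j)}/(Gb_j)\in[-1,1]$.
3. If the feature is not yet promoted, toss a coin with heads probability $\pi$. For each sign, if $c^\pm>0$ or the coin shows heads, set $c^\pm\leftarrow[c^\pm\pm\gamma-\theta]_+$. If a counter is now at least $H$, *promote* the feature for the rest of the epoch.
4. If the feature was promoted earlier in the epoch, replace $v^{(j)}$ by the projection of $v^{(j)}+\gamma/\sqrt m$ onto $[-1,1]$.

The method takes constant time per occurring feature. It uses $G$, $b_j$ and $\rho$, but neither $T$ nor the frequencies.

**Theorem 5.** *Let $Q_\rho=\sum_jb_j\min\{N_j,\sqrt{N_j/\rho}\}$.*

*(a) For every design, every convex $\phi$, and $\rho\in(0,1]$, the method above is a randomized forgetful learner with weights in $W$ and density at most $\rho$. On every fixed sequence, $\mathbb E R\le52\,G\,Q_\rho$.*

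*(b) Assume the hinge loss, $\rho\le1/2$, and $a_t^{(j)}\in\{0,b_j\}$ for all $t,j$. Every randomized forgetful learner with weights in $W$ and density at most $\rho$ has $\mathbb E R\ge Q_\rho/16$ on some fixed sequence.*

Both parts allow features to co-occur.

## 5 Comparison

Table 2 collects the bounds for the single-feature problem.

**Table 2.** Best worst-case hinge regret with sparseness at least $1-\rho$, for $1/n\le\rho\le1/2$

| Class of learners | Regret |
|---|---|
| Deterministic forgetful (contains SGFT) | $(1-\rho)n+O(\sqrt n)$ |
| Randomized forgetful | $\Theta(\sqrt{n/\rho})$ |
| Unrestricted | $O(\sqrt{n\ln(2/\rho)})$ |

The last row is standard. Hold the weight at zero until $|\sum_{s\le t}\epsilon_s|\ge\sqrt{2n\ln(2/\rho)}$, and then run gradient descent. By Hoeffding's maximal inequality, the switch occurs on noise with probability at most $\rho$.

Oiwa et al. [14] suggested that the gap between SGFT and RDA is partly due to the constants in their regret bounds. At equal sparseness, Table 2 shows that keeping a signed sum, as RDA does, can change the order of the worst-case regret.

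Two restrictions apply to this comparison. First, sparseness is averaged over the run, so our bounds do not constrain a single truncation of the final model. Second, the hard data in Lemma 1 are generally not i.i.d., so they do not predict performance on a particular dataset.

## 6 Conclusion

We determined the sparsity–regret trade-off of deterministic forgetful learners, with the exact leading term for every convex margin loss on one-hot designs. No statistic of frequencies or update magnitudes improves it. For data fixed in advance, random admission reduces the cost of constant sparseness from linear to square-root regret.

Two questions remain. The first is whether the logarithm in Theorem 4 is necessary. The second is the optimal constant in Theorem 5.

## Appendix

We use the following standard bound [21]. Projected gradient descent on $[-1,1]$, started at zero with step size $1/(G\sqrt m)$, has regret at most $G\sqrt m$ on any sequence of at most $m$ convex losses whose subgradients are bounded by $G$.

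### Proof of Lemma 1

Fix $\epsilon$ and $j$. Partition the rounds into intervals, starting a new interval at every $t$ with $w_t^{(j)}=0$. For an interval $I$, put $X_I=\sum_{t\in I}a_t^{(j)}\epsilon_t^{(j)}$.

Reflect at the start of $I$, and again at the start of the next interval if there is one. This negates the signs and weights of feature $j$ on $I$ and changes nothing else. All margins and all zeros are preserved. We do this for every $j$ and every $I$ with $X_I<0$, and call the result $\tilde\epsilon$. Then $\sum_ta_t^{(j)}\tilde\epsilon_t^{(j)}=\sum_I|X_I|$.

Let $\sigma(t)$ be the first round of the interval that contains $t$. Since $|X_I|$ is at least $X_I$ times the first sign in $I$,

$$\sum_I|X_I|\ge\sum_ta_t^{(j)}\epsilon_{\sigma(t)}^{(j)}\epsilon_t^{(j)} .$$

The rounds before $t$ determine $\sigma(t)$. If $w_t^{(j)}=0$, then $\sigma(t)=t$ and the $t$-th term equals $a_t^{(j)}$. Otherwise $\sigma(t)<t$, and the term has conditional mean zero. Taking expectations gives (2). ∎

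### Proof of Theorem 1

Under noise, the margin at each round has conditional mean zero. Jensen's inequality gives $\mathbb E_0\sum_t\ell_t(\mathbf w_t)\ge T\phi(0)$. By Lemma 1, the same bound holds for the learner's loss on $\tilde\epsilon$.

Let $\alpha_j=n_j^{-1}\sum_ta_t^{(j)}\tilde\epsilon_t^{(j)}$. On $\tilde\epsilon$, the margin of $\mathbf u$ is a convex combination of the numbers $\tilde\epsilon_t^{(j)}u^{(j)}$, with coefficients $a_t^{(j)}$, and of $0$. Hence

$$
\begin{aligned}
\sum_t\big(\ell_t(\mathbf u)-\phi(0)\big)&\le\sum_j\sum_ta_t^{(j)}\big(\phi(\tilde\epsilon_t^{(j)}u^{(j)})-\phi(0)\big)\\
&=\sum_jn_j\Big(\frac{1+\alpha_j}2\phi(u^{(j)})+\frac{1-\alpha_j}2\phi(-u^{(j)})-\phi(0)\Big).
\end{aligned}
$$

The minimum of the right side over $W$ is $-\sum_jn_j\psi(\alpha_j)$. By (2) and the convexity and monotonicity of $\psi$,

$$R^*\ge\mathbb E_0R(\tilde\epsilon)\ge\sum_jn_j\mathbb E_0\psi(\alpha_j)\ge\sum_jn_j\psi(z_j).\qquad∎$$

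### Proof of Theorem 2

**(a)** Play zero for $K$ rounds. For $t\ge K$, let $U_t=\sum_{K<s\le t}\epsilon_s$. For $t>K$, play

$$w_t=\tfrac12\,\mathbb E\big(|U_{t-1}+1+U'|-|U_{t-1}-1+U'|\big)=\mathbb E\,\mathrm{sign}(U_{t-1}+U'),$$

where the expectation is over a sum $U'$ of $n-t$ fresh fair signs. This is an odd function of $U_{t-1}$. For $U_{t-1}=k\ge1$, it equals $\Pr(-k<U'\le k)>0$. Thus $w_t=0$ exactly when $U_{t-1}=0$, and the learner is forgetful.

The quantity $\mathbb E_0|U_t|$ increases by $\Pr(U_{t-1}=0)$ at each step. Hence $nz=K+\mathbb E_0|U_n|\in[K,K+\sqrt n]$.

The products $\epsilon_tw_t$ are the increments of the martingale $\mathbb E_0[\,|U_n|\mid\epsilon_1,\dots,\epsilon_t]$, so they sum to $|U_n|-\mathbb E_0|U_n|$. Since $|w_t|\le1$,

$$R(\epsilon)=\Big|\sum_t\epsilon_t\Big|-\sum_t\epsilon_tw_t\le K+\mathbb E_0|U_n|=nz .$$

Theorem 1 gives equality for $R^*$.

**(b)** First, we build a schedule $\theta_t\in\{0,1\}$. Let $D_t=\sum_{s\le t}\theta_s-\zeta t$. Starting from the empty word, append the block $1$ if the current $D_t$ is at most zero, and the block $00$ otherwise. Then $-2\zeta\le D_t\le1-\zeta$ for all $t$, so every interval $I$ satisfies

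$$\Big|\sum_{t\in I}\theta_t-\zeta|I|\Big|\le2. \tag{6}$$

Let $S_t=\sum_{s\le t}\epsilon_s$. Define a counter by $M_0=0$ and $M_t=\mathrm{soft}(M_{t-1}+\epsilon_t,\theta_t)$. By induction, $M_t$ is even at the end of each block. Whenever $\theta_t=1$, the integer $M_{t-1}+\epsilon_t$ is therefore odd and nonzero. Thus $|M_t|=|M_{t-1}+\epsilon_t|-\theta_t$ at every round. Taking expectations and summing gives

$$\sum_{t=1}^n\Pr(M_{t-1}=0)=\mathbb E_0|M_n|+\sum_{t=1}^n\theta_t\ge\zeta n-2. \tag{7}$$

Let $H=\lceil\sqrt n\rceil$. Let $\tau$ be the first $t$ with $|M_t|=H$, or $n$ if there is none. The learner plays $w_t=M_{t-1}/n$ for $t\le\tau$, and then runs projected gradient descent from zero. Both phases are odd in the signs, and $\tau$ depends only on the values $|M_t|$. Hence the learner is forgetful.

Next, we bound the sparseness. Suppose $|M_t|=H$, and let $s<t$ be the last time with $M_s=0$. The counter cannot jump over zero, so it has a constant sign on $(s,t]$. By (6), $|S_t-S_s|\ge H-2+\zeta(t-s)$. For fixed $s<t$, Hoeffding's inequality bounds the probability of this inequality by

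$$2\exp\Big(-\frac{(H-2+\zeta(t-s))^2}{2(t-s)}\Big)\le2e^{-2\zeta(H-2)} .$$

A union bound over at most $n^2$ pairs, together with (7), proves (4).

Finally, we bound the regret. Up to time $\tau$ we have $|w_t|\le1/\sqrt n$, so the learner loses at most $\tau\phi(0)+G\sqrt n$. The best comparator on these rounds loses $\tau\phi(0)-\tau\psi(S_\tau/\tau)$. Since $|S_\tau|\le|M_\tau|+\sum_{t\le\tau}\theta_t\le H+\zeta\tau+2$, we have

$$\tau\psi(S_\tau/\tau)\le n\psi(\zeta)+G(H+2).$$

The second phase adds regret at most $G\sqrt n$. The total is at most $n\psi(\zeta)+3G(\sqrt n+1)$. ∎

### Proof of Theorem 3

Let $J$ be the set of features whose term in (5) is positive, and let $\mathbf u$ be its indicator vector. On $\tilde\epsilon$, the learner's expected regularized loss is at least $T$. The regularized loss of $\mathbf u$ is

$$T-\sum_{j\in J}\sum_t\big(a_t^{(j)}\tilde\epsilon_t^{(j)}-\lambda_t^{(j)}\big).$$

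The coefficients $\lambda_t^{(j)}$ are the same on $\epsilon$ and on $\tilde\epsilon$, so (2) gives (5).

For the converse, take $\theta_t$, $M_t$, $H$ and $\tau$ from the preceding proof, with $\zeta=\lambda$. Set $g_t=-\epsilon_t\mathbf 1\{\epsilon_tw_t<1\}$ and

$$w_{t+1/2}=w_t-g_t/H,\qquad w_{t+1}=\mathrm{soft}(w_{t+1/2},\theta_t/H).$$

Then $w_t=M_{t-1}/H$ for $t\le\tau$, so (4) holds. For $|u|\le1$, the subgradient inequalities for the two steps give

$$
\begin{aligned}
\ell_t(w_t)-\ell_t(u)&\le\tfrac H2\big((w_t-u)^2-(w_{t+1/2}-u)^2\big)+\tfrac1{2H},\\
\theta_t(|w_{t+1}|-|u|)&\le\tfrac H2\big((w_{t+1/2}-u)^2-(w_{t+1}-u)^2\big).
\end{aligned}
$$

Summed over $t$, the right sides total at most $H/2+n/(2H)\le H$.

It remains to replace $\theta_t$ by $\lambda$. By (6), $\sum_t\theta_t|u|\le\lambda n|u|+2$. Summation by parts, (6), and $|w_{s+1}-w_s|\le2/H$ give

$$\Big|\sum_t(\theta_t-\lambda)|w_{t+1}|\Big|=\Big|\sum_s\big(|w_{s+1}|-|w_s|\big)\sum_{t\ge s}(\theta_t-\lambda)\Big|\le4\sqrt n .$$

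Also $\sum_t|w_t|\le\sum_t|w_{t+1}|$, because $w_1=0$. Hence $R^*_{\ell+r}\le H+2+4\sqrt n\le5\sqrt n+3$. ∎

### Proof of Theorem 4

Given $\epsilon_1,\dots,\epsilon_t$, let $V_t^\pm$ be the maximum of $\sum_{s>t}(\ell_s(w_s)-\ell_s(\pm1))$ over all continuations. Then $V_0^\pm\le R^*$, $V_n^\pm=0$, and

$$\delta_t^\pm:=V_{t-1}^\pm-V_t^\pm-\big(\ell_t(w_t)-1\pm\epsilon_t\big)\ge0 .$$

Since $\mathbb E_0\ell_t(w_t)\ge1$, we have $\mathbb E_0\sum_t\delta_t^\pm\le R^*$. Put $X_t=(V_t^--V_t^+)/2$ and $e_t=(\delta_t^+-\delta_t^-)/2$. Then

$$X_t=X_{t-1}+\epsilon_t+e_t,\qquad\mathbb E_0\sum_t|e_t|\le R^*.$$

Because the learner is resetting, $X_t$ takes a single value $f_t$ on the event $w_{t+1}=0$.

Let $\chi_t(\xi)=\mathbb E_0e^{i\xi X_t}$. The Fejér kernel $\int_{-1}^1(1-|\xi|)e^{i\xi x}d\xi$ is nonnegative and equals $1$ at $x=0$. Evaluating it at $X_t-f_t$ and taking expectations gives

$$\Pr(w_{t+1}=0)\le2\int_0^1|\chi_t(\xi)|\,d\xi .$$

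For $0<\xi\le1$, we have $|\chi_t|\le\cos\xi\,|\chi_{t-1}|+\xi\,\mathbb E_0|e_t|$ and $1-\cos\xi\ge\xi^2/3$. Therefore

$$\sum_{t=0}^{n-1}|\chi_t(\xi)|\le\min\{n,\ 3(1+\xi R^*)/\xi^2\}.$$

Splitting the integral at $\xi=\beta$ yields $z\le2\beta+6/R^*+6\beta\ln(1/\beta)$. Finally, $R^*\ge\mathbb E_0|\sum_t\epsilon_t|\ge\sqrt{n/3}$, by Hölder's inequality applied to the second and fourth moments. Thus $6/R^*\le18\beta$. ∎

### Proof of Theorem 5(a)

**Forgetfulness.** Fix all coins. If $w^{(j)}=0$, then $v^{(j)}=0$, and before promotion we also have $c^+=c^-$. Negating the future signs of feature $j$ exchanges its two counters and negates $v^{(j)}$. All margins of $\mathbf v_t$ and all promotion times are preserved, so Definition 1 holds.

For the remaining claims, fix a feature $j$ and an epoch with $\theta\le1$. Index its occurrences by $k$. Let $\tau$ be the occurrence that causes promotion, or the last occurrence in the epoch if there is none.

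**Density.** Let the signs of feature $j$ be fair. Let $I_k^\pm$ indicate that $k\le\tau$ and that step 3 updates $c^\pm$ at occurrence $k$. This indicator does not depend on the current sign. Since $v^{(j)}=0$ for $k\le\tau$, the value $\gamma_k$ is the current sign times a factor that does not depend on it. Hence $\mathbb E[I_k^\pm\gamma_k]=0$.

The operation $[\cdot]_+$ adds at most $1+\theta\le2$ to a counter. Whenever it adds a positive amount, the counter becomes zero, and a zero counter is updated only on heads. The total amount added is thus at most twice the number of heads, and

$$\mathbb E\,c_\tau^\pm+\theta\,\mathbb E\sum_kI_k^\pm\le2\pi m .$$

On promotion, $c_\tau^++c_\tau^-\ge H=\theta m$. Adding the two inequalities and dividing by $\theta$ gives

$$m\Pr(\text{promotion})+\mathbb E\sum_k(I_k^++I_k^-)\le4\pi m/\theta=\rho m/2 .$$

The left side bounds the expected number of occurrences with nonzero weight in the epoch. The lengths of the epochs that start sum to less than $2N_j$, so the density is at most $\rho$.

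**Regret.** Now fix the data, and condition on all coins except those of feature $j$ in this epoch. Let $\bar\gamma_k$ be the values that step 2 would produce if $v^{(j)}$ stayed zero throughout the epoch. Subgradients are evaluated at $\mathbf v_t$, so these values do not depend on the remaining coins. They agree with $\gamma_k$ for $k\le\tau$.

Put $Y_k=\sum_{i\le k}(\bar\gamma_i-\theta)$. We claim that, for every integer $L\ge0$,

$$\Pr\Big(\max_{0\le k\le\tau}Y_k\ge H+L+1\Big)\le(1-\pi)^L. \tag{8}$$

Let $\kappa$ be the first index with $Y_\kappa\ge H+L$. If there is none, the event is empty. Otherwise, the increments of $Y$ are less than $1$, so the event implies $\tau>\kappa$.

For $i=0,\dots,L-1$, let $k_i$ be the last $k\in[0,\kappa)$ with $Y_k\le i$. These indices are deterministic, and the bound on the increments makes them distinct. Suppose that the coin at $k_i+1$ shows heads. By induction, until promotion,

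$$c_k^+\ge Y_k-Y_{k_i}>0\qquad(k_i<k\le\kappa).$$

Since $Y_\kappa-Y_{k_i}\ge H$, this forces $\tau\le\kappa$. The event in (8) therefore requires $L$ specified coins to show tails, which proves the claim.

The same bound holds with $-\bar\gamma_k$ and $c^-$. Summing both tail bounds over $L$ gives

$$\mathbb E\Big|\sum_{k\le\tau}\gamma_k\Big|\le\theta m+H+1+2/\pi\le12\sqrt{m/\rho}+1 . \tag{9}$$

By convexity, for every $\mathbf u\in W$,

$$\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\le\sum_{j\text{ occurring at }t}Gb_j\Big(\gamma_t^{(j)}\big(u^{(j)}-v_t^{(j)}\big)+\big|w_t^{(j)}-v_t^{(j)}\big|\Big).$$

We bound the contribution of one epoch, uniformly in $\mathbf u$ and in units of $Gb_j$. Up to $\tau$, the first term contributes at most (9) in expectation. After $\tau$, it contributes at most $\sqrt m$, by the gradient descent bound. The second term is at most $1/m$ per occurrence. The expected total is at most $15\sqrt{m/\rho}$.

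An epoch with $\theta>1$ contributes at most its number of occurrences, which is at most $m\le3\sqrt{m/\rho}$. Since $\sum\sqrt m\le(2+\sqrt2)\sqrt{N_j}$, feature $j$ contributes at most $52\sqrt{N_j/\rho}$. If $N_j\le1/\rho$, every epoch has $\theta>1$, and the feature contributes at most $N_j$. ∎

### Proof of Theorem 5(b)

Draw all signs independently, giving those of feature $j$ the mean $\mu_j=\frac14\min\{1,(\rho N_j)^{-1/2}\}$. Let $Z_j$ be the number of occurrences of $j$ with zero weight. The hinge loss is linear on $W$, so comparison with $\mathbf u=(1,\dots,1)$ gives

$$\mathbb E R\ge\sum_j\mu_j\,\mathbb E\sum_ta_t^{(j)}\big(1-w_t^{(j)}\big)\ge\sum_jb_j\mu_j\,\mathbb E Z_j. \tag{10}$$

Fix $j$, and write $w_k$ and $\epsilon_k$ for its weight and sign at its $k$-th occurrence. Condition on the learner's randomness and on the signs of the other features. Call occurrence $k$ *read* if $k<N_j$ and $(w_k,w_{k+1})\ne(0,0)$.

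If $w_k=0$, a reflection shows that $|w_{k+1}|$ does not depend on $\epsilon_k$. Hence $\epsilon_1,\dots,\epsilon_{k-1}$ determine whether $k$ is read. Moreover, changing an unread sign changes no $w_i$. This is clear for $k=N_j$, and otherwise it follows by reflecting at occurrences $k$ and $k+1$.

We may therefore replace every unread sign by a fresh fair sign without changing $Z_j$ or the set of read occurrences. Let $P_1$ be the resulting joint law of the signs and the learner's randomness. Under $P_1$, the sign $\epsilon_k$ has conditional mean $\mu_j$ if it is read, and zero otherwise. Let $P_0$ be the corresponding law in which all signs of feature $j$ are fair.

At most $2(N_j-Z_j)$ occurrences are read, and this number has mean at most $2\rho N_j$ under $P_0$. The chain rule for relative entropy gives

$$\mathrm{KL}(P_0\|P_1)\le2\rho N_j\cdot\tfrac12\ln\frac1{1-\mu_j^2}\le2\rho N_j\mu_j^2\le\frac18 .$$

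By Pinsker's inequality, the total variation distance is at most $1/4$. The mean of $Z_j/N_j$ is at least $1/2$ under $P_0$, so it is at least $1/4$ under $P_1$. Substituting in (10) gives $\mathbb E R\ge Q_\rho/16$. Some fixed sign sequence attains at least this average. ∎
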